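# A family of multi-point methods of order $2m$ with Kantorovich–Smale and monotone convergence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $m\ge1$ we study two multi-point methods for nonlinear equations in Banach spaces. One step uses one value of $F$ and $m$ values of $F'$, and the order at a simple zero of a $C^{2m}$ map is $2m$. The case $m=2$ gives Jarratt's method and its inverse-free variant. The main result is that both methods converge, with attained error bounds, whenever the derivatives of $F$ up to order $2m$ have a Kantorovich majorant with a positive zero. For analytic maps this yields Smale's criterion with the best possible constant $3-2\sqrt2$, for all $m$. For polynomial systems $x=P(x)$ with nonnegative coefficients and a positive least solution, the iterates starting at $0$ increase to that solution. The proofs rest on a sign property of Radau quadrature. Exact arithmetic is assumed.

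*MSC:* 65H10; 65J15

*Keywords:* Nonlinear system; Multi-point method; Jarratt's method; Majorant principle; Monotone convergence

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $V\subset X$ be open, and let $F:V\to Y$. We approximate a solution $\alpha$ of

$$F(x)=0 \tag{1}$$

by an iteration $x^{(\nu+1)}=\varphi(x^{(\nu)})$. For $X=Y=\mathbb R^n$, Nedzhibov [1] studied the following version of the Chebyshev–Halley family, which uses one value of $F$ and two Jacobians:

$$\varphi(x)=x-\Big(I+\frac1{2\beta}\Big(I-\frac\lambda\beta G\Big)^{-1}G\Big)h. \tag{2}$$

Here $h=F'(x)^{-1}F(x)$, $G=I-F'(x)^{-1}F'(x-\beta h)$ and $\beta\ne0$.

**Theorem 1** ([1]). *If $F\in C^4$, $F(\alpha)=0$ and $F'(\alpha)$ is invertible, then (2) has local order at least three, and at least four for $(\lambda,\beta)=(1,\frac23)$.*

The exceptional member is Jarratt's method [2].

A local theorem does not tell us how to recognize a good starting point. For Newton's method there are two classical answers. The first is Kantorovich's majorant principle [3], which leads to Smale's criterion [4] with the sharp constant $3-2\sqrt2$ of Wang and Han [5]. The second concerns systems $x=P(x)$, where $P$ is a polynomial map with nonnegative coefficients. Such systems describe, for example, extinction probabilities of branching processes. If the least nonnegative solution exists and is positive, Newton's iterates from $0$ increase to it [6,7].

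The family (2) suggests a link between this monotonicity and maximal order. Take $F(x)=x-P(x)$ with $P(x)=(1,x_1^2,x_1^3,x_1x_2)$. Then $\alpha=(1,1,1,1)$, and a direct calculation gives

$$\varphi(0)=\big(1,\;1,\;\tfrac32\beta,\;\lambda\big).$$

Thus $0\le\varphi(0)\le\alpha$ holds exactly when

$$0\le\lambda\le1,\qquad 0<\beta\le\tfrac23 . \tag{3}$$

The fourth order method lies at a corner of this rectangle.

For scalar equations, Brent [8,9] obtained the optimal order $2m$ from one function value and $m$ derivative values. We ask whether this order can be combined, for systems and for every $m$, with the two convergence properties of Newton's method. One might expect a barrier, since absolutely monotonic explicit Runge–Kutta methods have order at most four [10].

We show that no such barrier exists here. Theorem 7 is a majorant principle for methods of order $2m$, under bounds on the derivatives up to order $2m$. Corollary 8 gives the constant $3-2\sqrt2$ for analytic maps, with an error estimate whose constants do not depend on $m$. Theorem 10 gives monotone convergence for the polynomial systems above.

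The closest earlier results are the semilocal analyses of Jarratt's method [11] and of inverse-free methods with two Jacobians [12], and the point estimates for the Euler and Halley families [13]. The former stop at order four. The latter reach every order, but evaluate higher derivatives. The recent bounds in [15,16] concern local order only. We know of no published method with one value of $F$ and $m\ge3$ Jacobians that combines order $2m$ with either convergence property. The use of quadrature in Newton-type methods is standard (see [14]), and the use of zeros of orthogonal polynomials to reach order $2m$ is due to Brent. Our main new tool is the set of inequalities in Lemmas 3 and 4.

## 2. The main results

Fix $m\ge1$. Let

$$0=c_0<c_1<\dots<c_{m-1}<1$$

be the nodes of the left Radau rule on $[0,1]$. Its weights $w_i$ are positive, and it is exact for polynomials of degree at most $2m-2$ (see [17]). For $0\le k\le m$ put

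$$\omega_k(t)=\prod_{i<k}(t-c_i),\qquad N_k(t)=\frac{\omega_k(t)}{\omega_k(1)}.$$

Then $N_k(c_i)=0$ for $i<k$, and $0\le N_k(c_i)\le1$ for all $i$.

For $1\le k\le m$, let $w_{ki}$ be the weights of the interpolatory rule on $[0,1]$ with nodes $c_0,\dots,c_{k-1}$, and put

$$Q_k(g)=\sum_{i<k}w_{ki}\,g'(c_i).$$

For $k>m$ set $N_k=N_m$, $Q_k=Q_m$ and $w_{ki}=w_i$. We write $k'=\min(k,m)$. For polynomials $g$,

$$Q_k(g)=g(1)-g(0)\quad\text{if }\deg g\le k<m,\ \text{ or if } k\ge m \text{ and } \deg g\le 2m-1. \tag{4}$$

One step of our iteration starts from $y_0=x$. For $k=1,\dots,K$ it computes

$$
\begin{aligned}
&A_{kj}=\sum_{i<k'}w_{ki}N_j'(c_i)F'(y_i),\qquad 1\le j\le k,\\
&B_kd_k=-F(x)-\sum_{j=1}^{k-1}A_{kj}d_j,\\
&y_k=x+\sum_{j=1}^{k}N_j(c_k)d_j\qquad(\text{only if }k<m),
\end{aligned}\tag{5}
$$

and it returns $\varphi(x)=x+d_1+\dots+d_K$. We consider two choices.

* **Method I:** $B_k=A_{kk}$ and $K=m$.
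* **Method II:** $B_k=F'(x)$ and $K=2m-1$.

Both use one value of $F$ and $m$ values of $F'$. Method I solves $m$ linear systems. Method II solves $2m-1$ systems with the same operator, so it needs a single factorization.

We shall use the Newton form of Kergin interpolation. If $F\in C^r$ and the convex hull of $u_0,\dots,u_r$ lies in $V$, define the $r$-linear map

$$F[u_0,\dots,u_r]=\int_{\tau_i\ge0,\ \tau_0+\dots+\tau_r=1}F^{(r)}(\tau_0u_0+\dots+\tau_ru_r)\,d\tau_1\cdots d\tau_r .$$

**Lemma 2** (see [18]). *Let $F\in C^l$, and let the convex hull of $u_0,\dots,u_{l-1},y$ lie in $V$. Then*

$$F(y)=\Pi(y)+F[u_0,\dots,u_{l-1},y](y-u_0,\dots,y-u_{l-1}),$$

*where*

$$\Pi(y)=\sum_{r=0}^{l-1}F[u_0,\dots,u_r](y-u_0,\dots,y-u_{r-1}).$$

*If a point $u$ occurs twice among the $u_i$, then $\Pi'(u)=F'(u)$.*

The formula involves only a finite-dimensional affine subspace, so its Banach space version follows by applying linear functionals. The last assertion holds because the remainder is $O(\|y-u\|^2)$.

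We now establish the sign property. For $1\le k\le m$, let $\mathcal P_k$ be the set of polynomials

$$q(t)=\prod_{i<k}(t-c_i)^{e_i},\qquad e_0\ge1,$$

for which $\min(e_i,2)$ is nonincreasing in $i$. Clearly $\mathcal P_1\subset\dots\subset\mathcal P_m$.

**Lemma 3.** *Let $1\le k\le m$ and $q\in\mathcal P_k$. Then*

$$0\le Q_k(q)\le q(1),$$

*and $Q_{k-1}(q)\le Q_k(q)$ if $k\ge2$.*

**Proof.** *Step 1: divided differences.* Let the list $Z$ consist of $c_0,\dots,c_{k-1}$, each taken once or twice, and possibly the point $1$. We claim that

$$q[Z]\ge0. \tag{6}$$

Cancel zeros of $q$ against equal nodes of $Z$, using $((t-c)g)[c,Z']=g[Z']$. If no node survives, then $q[Z]=0$. Otherwise, a surviving zero $c_i$ has $e_i\ge2$, while a surviving node $c_j$ has $e_j\le1$. Hence all surviving zeros lie to the left of all surviving nodes. The remaining monic polynomial and all its derivatives are therefore nonnegative on the convex hull of these nodes. This proves (6).

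*Step 2: monotonicity in $k$.* Newton's interpolation formula gives

$$Q_k(q)-Q_{k-1}(q)=q'[c_0,\dots,c_{k-1}]\int_0^1\omega_{k-1}(t)\,dt .$$

The integral equals $\sum_iw_i\omega_{k-1}(c_i)\ge0$. Differentiating $q[c_0+\varepsilon,\dots,c_{k-1}+\varepsilon]$ at $\varepsilon=0$, we find

$$q'[c_0,\dots,c_{k-1}]=\sum_{i<k}q[c_0,\dots,c_{k-1},c_i].$$

This is nonnegative by (6).

*Step 3: the upper bound.* Let $\pi$ be the Hermite interpolant of $q$ at the $m$ doubled Radau nodes. Its degree is at most $2m-1$ and $\pi(0)=0$, so $Q_m(q)=Q_m(\pi)=\pi(1)$. By (6), applied in $\mathcal P_m$,

$$q(1)-\pi(1)=q[c_0,c_0,\dots,c_{m-1},c_{m-1},1]\,\omega_m(1)^2\ge0 .$$

With Step 2 this gives $Q_k(q)\le Q_m(q)\le q(1)$.

*Step 4: the lower bound.* Let $q$ have $b$ distinct zeros, of which $a$ are multiple. Then $q=\omega_bg$ with $g=\omega_av$, where $v$ is monic and its zeros are among $c_0,\dots,c_{a-1}$. In particular $g(c_i)\ge0$ for all $i$. By Step 2 it suffices to prove $Q_b(q)\ge0$. If $a=b$, then $Q_b(q)=0$, so assume $a<b$.

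The interpolant of $q'$ at $c_0,\dots,c_{b-1}$ is

$$\sum_{i<b}g(c_i)\frac{\omega_b(t)}{t-c_i}.$$

It is nonnegative at $c_b,\dots,c_{m-1}$. Integrating it by the Radau rule, we obtain

$$Q_b(q)\ge\sum_{i<b}w_i\,\omega_b'(c_i)\,g(c_i). \tag{7}$$

Next, (4) applied to $Q_m$ and the polynomial $\omega_m(t)^2/(t-c_i)$ yields

$$w_i=\frac{\omega_m(1)^2}{(1-c_i)\,\omega_m'(c_i)^2}.$$

Put $R(t)=(1-t)^{-1}\prod_{l=b}^{m-1}(c_l-t)^{-2}$. The right side of (7), divided by $\omega_m(1)^2$, equals

$$\sum_{i<b}\frac{g(c_i)R(c_i)}{\omega_b'(c_i)}=(gR)[c_0,\dots,c_{b-1}]=(vR)[c_a,\dots,c_{b-1}].$$

On $[c_a,c_{b-1}]$ the functions $v$ and $R$ and all their derivatives are nonnegative. Hence the last divided difference is nonnegative. □

Write $[k]=\{1,\dots,k\}$. For $J=(j_0,\dots,j_{r-1})\in[k]^r$ with $2\le r\le2m$, put

$$|J|=j_0+\dots+j_{r-1},\qquad M_J(t)=\prod_{l=0}^{r-1}\big(N_{j_l}(t)-N_{j_l}(c_{\lfloor l/2\rfloor})\big).$$

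Define $\kappa_k(J)=Q_k(M_J)$, with one exception: for Method II, put $\kappa_k(J)=0$ if $k$ occurs in $J$.

**Lemma 4.** *For both methods, $1\le k\le K$ and $J\in[k]^r$, the following hold.*

(a) *$0\le\kappa_k(J)\le M_J(1)$, and $\kappa_k(J)=0$ if $r\ge2k'$.*

(b) *If $J\in[k-1]^r$, then $\kappa_{k-1}(J)\le\kappa_k(J)$, with equality when $|J|<k$.*

(c) *$\kappa_K(J)=M_J(1)$ when $|J|<2m$.*

**Proof.** We have $M_J(0)=0$ and $M_J(1)\ge0$. If $r\ge2k'$, then $M_J$ has multiple zeros at $c_0,\dots,c_{k'-1}$. Thus $Q_l(M_J)=0$ for all $l\le k$, and the inequalities hold.

Let $r<2k'$. We show that $M_J$ is a nonnegative combination of elements of $\mathcal P_{k'}$. Up to a positive constant, each factor of $M_J$ has the form $\omega_j(t)-\omega_j(c_i)$, with $j\le k'$ and $i<k'$. If $i<j$, this is $\omega_j(t)$. If $i\ge j$, it equals

$$(t-c_i)\sum_{l<j}\omega_l(t)\prod_{e=l+1}^{j-1}(c_i-c_e),$$

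where all the coefficients are positive.

Expand $M_J$ accordingly, and put $a=\lfloor r/2\rfloor$. In each resulting product, two of the $r$ factors vanish at any given $c_i$ with $i<a$. The product consists of polynomials $\omega_l$ and of linear factors $t-c_i$ with $i\le a$. Hence the multiplicity of $c_i$ is nonincreasing for $i\ge a$, and the product belongs to $\mathcal P_{k'}$. Lemma 3 now gives the inequalities in (a) and (b). They remain true with the exceptional zeros of Method II.

Finally, $\deg M_J\le|J|$, and every entry of $J$ is smaller than $|J|$ because $r\ge2$. The equalities in (b) and (c) therefore follow from (4). □

These numbers are the coefficients in an exact expansion of the method. Suppose that $d_1,\dots,d_{k-1}$ have been computed. Stage $k$ solves $L_k(v)=0$, where

$$L_k(v)=F(x)+\sum_{j<k}A_{kj}d_j+B_kv .$$

Put

$$z_k=d_1+\dots+d_k,\qquad d_J=(d_{j_0},\dots,d_{j_{r-1}}),\qquad u_l=y_{\lfloor l/2\rfloor},$$

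and let $T_r=F[u_0,\dots,u_r]$ for $r<2k'$. These $T_r$ do not depend on $d_k$.

**Lemma 5.** *Let $F\in C^{2m}$, and let $d_k=v$ be any vector such that the convex hull of $y_0,\dots,y_{k'-1},x+z_k$ lies in $V$. Then $L_1(0)=F(x)$, and*

$$L_k(0)=\sum_{r=2}^{2k'-1}\ \sum_{J\in[k-1]^r}\big(\kappa_k(J)-\kappa_{k-1}(J)\big)T_rd_J\qquad(k\ge2), \tag{8}$$

$$B_kv=F'(x)v+\sum_{r=2}^{2k'-1}\ \sum_{\substack{J\in[k]^r\\ k\text{ occurs once}}}\kappa_k(J)\,T_rd_J, \tag{9}$$

$$F(x+z_k)-L_k(v)=\sum_{r=2}^{2k'}\ \sum_{J\in[k]^r}\big(M_J(1)-\kappa_k(J)\big)T_rd_J . \tag{10}$$

*In (10), $T_{2k'}$ stands for $F[u_0,\dots,u_{2k'-1},x+z_k]$.*

**Proof.** The curve $g(t)=\sum_{j=1}^kN_j(t)d_j$ satisfies $x+g(c_i)=y_i$ for $i<k'$, and $g(1)=z_k$. Let $\Pi$ be the polynomial of Lemma 2 for $u_0,\dots,u_{2k'-1}$. By multilinearity,

$$\Pi(x+g(t))=F(x)+F'(x)g(t)+\sum_{r=2}^{2k'-1}\sum_{J\in[k]^r}M_J(t)\,T_rd_J .$$

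Since $\Pi'(y_i)=F'(y_i)$, applying $Q_k$ to the left side gives $\sum_{j\le k}A_{kj}d_j$. Also $Q_k(g)=z_k$ by (4). For Method I we conclude that

$$L_k(v)=F(x)+F'(x)z_k+\sum_{r=2}^{2k'-1}\sum_{J\in[k]^r}\kappa_k(J)\,T_rd_J . \tag{11}$$

For Method II, make the same calculation with $v=0$ and add $F'(x)v$. This again gives (11).

Comparing the parts of (11) that are linear in $v$ gives (9). Subtracting the expansion of $L_{k-1}(d_{k-1})=0$ from that of $L_k(0)$ gives (8). Subtracting (11) from the formula of Lemma 2 at $y=x+g(1)$ gives (10). In the last two steps we use the vanishing assertion of Lemma 4(a). □

The local order needs only the equalities in Lemma 4.

**Theorem 6.** *Let $F\in C^{2m}$ near a zero $\alpha$ at which $F'(\alpha)$ has a bounded inverse. Then both methods are defined for $x$ near $\alpha$, and $\varphi(x)-\alpha=O(\|x-\alpha\|^{2m})$.*

**Proof.** Put $\varepsilon=\|x-\alpha\|$, and suppose $d_j=O(\varepsilon^j)$ for $j<k$. The maps $T_r$ stay bounded as $\varepsilon\to0$, and (9) gives $B_k=F'(\alpha)+O(\varepsilon)$. We have $L_1(0)=O(\varepsilon)$. For $k\ge2$ only terms with $|J|\ge k$ occur in (8), so $L_k(0)=O(\varepsilon^k)$. Hence $d_k=O(\varepsilon^k)$.

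By (10) and Lemma 4(c), $F(\varphi(x))=O(\varepsilon^{2m})$. The invertibility of $F'(\alpha)$ gives the assertion. □

The inequalities lead to the central theorem.

**Theorem 7.** *Let $f\in C^{2m}[0,s]$ satisfy*

$$f(0)=\eta>0,\qquad f'(0)=-1,\qquad f(s)\le0,\qquad f'(s)\le0 .$$

*Assume that $f''>0$ on $(0,s]$, and that $f^{(r)}$ is nonnegative and nondecreasing for $2\le r\le2m$. Let $t^*$ be the zero of $f$ in $(0,s]$, and put $\theta=\eta/(\eta-f(s))\le1$.*

*Let $F$ be of class $C^{2m}$ on an open set containing the ball $\|x-x^{(0)}\|\le s$. Suppose that $H=F'(x^{(0)})^{-1}$ exists, that $\|HF(x^{(0)})\|\le\eta$, and that on this ball*

$$\|HF^{(r)}(x)\|\le f^{(r)}(\|x-x^{(0)}\|),\qquad 2\le r\le2m. \tag{12}$$

*Then, for either method, the iterates $x^{(\nu)}$ are well defined and converge to a zero $\alpha$ of $F$. If $t_\nu$ are the iterates of the same method for $f$, starting from $t_0=0$, then $t_\nu\uparrow t^*$ and*

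$$\|x^{(\nu)}-\alpha\|\le t^*-t_\nu\le s\,\theta^{(2m)^\nu}, \tag{13}$$

$$\|HF(x^{(\nu)})\|\le f(t_\nu)\le\frac{\eta}{(2m)^\nu}\,\theta^{(2m)^\nu-1}. \tag{14}$$

*The first inequalities in (13) and (14) are attained.*

**Proof.** Extend $f$ beyond $[0,s]$ by its Taylor polynomials of degree $2m$ at the end points. Then $F=f$ satisfies the hypotheses, so the last assertion will follow from the others. A bar denotes a quantity computed for $f$.

*Step 1: the scalar iteration.* Start from $t\in[0,t^*)$. Suppose that $\bar d_1,\dots,\bar d_{k-1}\ge0$ and $u=t+\bar z_{k-1}<t^*$. The points $\bar y_i$ computed so far lie in $[t,u]$, and so $\bar T_r\ge0$ for $r\ge2$.

By (8) and Lemma 4 we have $\bar L_k(0)\ge0$; for $k=1$ this is just $f(t)>0$. By (10), the function $f(u+v)-\bar L_k(v)$ is nonnegative and nondecreasing for $0\le v\le s-u$. Its value and its derivative at $v=0$ give

$$0\le\bar L_k(0)\le f(u),\qquad \bar B_k\le f'(u)<0 .$$

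By strict convexity,

$$0\le\bar d_k\le-\frac{f(u)}{f'(u)}<t^*-u .$$

Thus every stage is defined and stays below $t^*$. Since $t_{\nu+1}-t_\nu\ge\bar d_1\ge f(t_\nu)$, we get $t_\nu\uparrow t^*$.

*Step 2: comparison.* Replacing $F$ by $HF$ does not change the iterates, so assume $F'(x^{(0)})=I$. Suppose that

$$\|x-x^{(0)}\|\le t<t^*,\qquad\|F(x)\|\le f(t). \tag{15}$$

By (12), $\|F'(x)-I\|\le1+f'(t)$.

We prove $\|d_k\|\le\bar d_k$ by induction. If this holds for the earlier stages, then $\|y_i-x^{(0)}\|\le\bar y_i$ for $i<k'$, because $N_j(c_i)\ge0$. The same inequality holds for corresponding convex combinations of these points. Hence (12) gives $\|T_r\|\le\bar T_r$.

All coefficients in (8) and (9) are nonnegative, so

$$\|L_k(0)\|\le\bar L_k(0),\qquad\|B_k-I\|\le1+\bar B_k<1 .$$

Therefore $B_k$ is invertible, and $\|d_k\|\le\bar L_k(0)/|\bar B_k|=\bar d_k$.

In the same way, (10) gives $\|F(x+z_K)\|\le f(t+\bar z_K)$. So (15) is preserved by a step, and

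$$\|x^{(\nu+1)}-x^{(\nu)}\|\le t_{\nu+1}-t_\nu .$$

This proves convergence to a zero, together with the first inequalities in (13) and (14).

*Step 3: the rate.* Put $p=2m$. Fix $t\in[0,t^*)$ and let $\Delta=f(t)-f(s)$. For $0<\sigma\le1$ apply one step, starting from $t$, to

$$f_\sigma=f-f(t)+\sigma\Delta .$$

Since $f_\sigma(t)>0\ge f_\sigma(s)$, the argument of Step 1 applies. Put

$$\psi(\sigma)=f_\sigma\big(t+\bar z_K(\sigma)\big)/\Delta .$$

We claim that $\bar d_k(\sigma)/\sigma^k$ is nondecreasing in $\sigma$. For $k=1$ it is constant. If the claim holds for the earlier stages, then the points $\bar y_i$, and hence the numbers $\bar T_r$, are nondecreasing in $\sigma$. Only terms with $|J|\ge k$ occur in (8), so $\bar L_k(0)/\sigma^k$ is nondecreasing. By (9), the negative number $\bar B_k$ is nondecreasing, and so is $1/|\bar B_k|$. The claim follows.

By (10) and Lemma 4(c), $\psi(\sigma)/\sigma^p$ is then nondecreasing. Moreover,

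$$\sigma-\psi(\sigma)=\frac{f(t)-f(t+\bar z_K(\sigma))}{\Delta}$$

is nondecreasing, because $f$ decreases on $[0,s]$. Consequently

$$(1-\sigma^p)\psi(1)\le\psi(1)-\psi(\sigma)\le1-\sigma .$$

Dividing by $1-\sigma$ and letting $\sigma\to1$ gives $\psi(1)\le1/p$. Hence

$$\psi(\sigma)\le\sigma^p/p. \tag{16}$$

Now take $t=t_\nu$ and $\sigma=\theta_\nu:=f(t_\nu)/(f(t_\nu)-f(s))$, so that $f_\sigma=f$. By (16),

$$f(t_{\nu+1})\le\frac{\theta_\nu^{p-1}}{p}f(t_\nu),\qquad
\theta_{\nu+1}=\frac{\psi(\theta_\nu)}{\psi(\theta_\nu)+1-\theta_\nu}\le\frac{\theta_\nu^p}{\theta_\nu^p+p(1-\theta_\nu)}\le\theta_\nu^p .$$

Thus $\theta_\nu\le\theta^{p^\nu}$, and (14) follows. Finally, convexity gives

$$f\big(t_\nu+\theta_\nu(s-t_\nu)\big)\le(1-\theta_\nu)f(t_\nu)+\theta_\nu f(s)=0.$$

Hence $t^*-t_\nu\le s\theta_\nu$, which proves (13). □

For $m=1$ and $f(t)=\eta-t+\frac12Lt^2$, with $s=1/L$, the hypothesis is Kantorovich's condition $L\eta\le\frac12$. For analytic maps a single majorant serves for every $m$.

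**Corollary 8.** *Let $\gamma,\eta>0$, and let $F$ be represented by its Taylor series on the ball $\|x-x^{(0)}\|<1/\gamma$. Suppose that $H=F'(x^{(0)})^{-1}$ exists, and that*

$$\|HF(x^{(0)})\|\le\eta,\qquad\frac{\|HF^{(r)}(x^{(0)})\|}{r!}\le\gamma^{r-1}\quad(r\ge2),\qquad\gamma\eta\le3-2\sqrt2 .$$

*Then for every $m$ both methods converge to a zero $\alpha$, and*

$$\|x^{(\nu)}-\alpha\|\le\frac{2-\sqrt2}{2\gamma}\left(\frac{\gamma\eta}{3-2\sqrt2}\right)^{(2m)^\nu}. \tag{17}$$

*The constant $3-2\sqrt2$ in the hypothesis cannot be increased.*

**Proof.** Take $f(t)=\eta-t+\gamma t^2/(1-\gamma t)$ and $s=(2-\sqrt2)/(2\gamma)$. Termwise differentiation gives (12). Also $f'(s)=0$ and $f(s)=\eta-(3-2\sqrt2)/\gamma$, so Theorem 7 applies. If $\gamma\eta>3-2\sqrt2$, the real function $F=f$ has no zero in $(-1/\gamma,1/\gamma)$. □

The next statement is a quantitative form of the known optimality of the order $2m$ (see [9]), proved by the usual adversary argument. It shows that, apart from a constant factor, any improvement of (17) for $\nu=1$ is limited to the absolute constant that multiplies $\gamma\eta$.

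**Proposition 9.** *Let $0<\gamma\eta\le3-2\sqrt2$ and $x^{(0)}=0$. Consider any deterministic rule that computes a point from $F(0)$, $F'(0)$ and $m-1$ further values of $F'$, at adaptively chosen points of $(-1/\gamma,1/\gamma)$. For some real polynomial $F$ satisfying the hypotheses of Corollary 8, this point has distance at least*

$$\frac2\gamma\Big(\frac{\gamma\eta}{8}\Big)^{2m}$$

*from the unique zero of $F$ in that interval.*

**Proof.** By scaling, let $\gamma=1$. Let $y_1,\dots,y_{m-1}$ be the points chosen for $F(t)=\eta-t$. Put

$$g(t)=4^{1-m}\int_0^t\tau\prod_{i=1}^{m-1}(\tau-y_i)^2\,d\tau,\qquad F_\pm(t)=\eta-t\pm g(t).$$

The absolute values of the coefficients of $g'$ sum to at most one. So both $F_\pm$ satisfy the hypotheses, and $-2<F_\pm'<0$ on $(-1,1)$. They give the rule the same data. Since $F_\pm(\eta)=\pm g(\eta)$, their zeros are at least $g(\eta)$ apart.

After the substitution $\tau=\eta u$, we have for a monic real polynomial $\pi$ of degree $m-1$

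$$\frac{g(\eta)}{4^{1-m}\eta^{2m}}=\int_0^1u\,\pi(u)^2du\ge\int_0^1\big(u\pi(u)\big)^2du\ge\frac1{(2m+1)\binom{2m}m^2}\ge16^{-m}.$$

Here we used the minimal $L^2$ norm of the monic Legendre polynomial. One of the two errors is therefore at least $g(\eta)/2\ge2(\eta/8)^{2m}$. □

We turn to monotone convergence. Inequalities between vectors or matrices are understood componentwise. Let $P:\mathbb R^n\to\mathbb R^n$ be a polynomial map with nonnegative coefficients. Assume that its least nonnegative fixed point $\alpha$ exists and has positive components. Components equal to zero can be removed beforehand. Put

$$S=\{x\ge0:\ x\le P(x),\ P'(x)\text{ has spectral radius}<1\},$$

$$\mathcal N(x)=x+(I-P'(x))^{-1}(P(x)-x).$$

Esparza, Kiefer and Luttenberger [7] proved that, under these assumptions, the Newton iterates $\xi^{(l)}=\mathcal N^l(0)$ belong to $S$ and increase to $\alpha$.

**Theorem 10.** *Let $P$ be as above, $F(x)=x-P(x)$ and $x^{(0)}=0$. For every $m$, the iterates of both methods are well defined and increase to $\alpha$, and*

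$$\xi^{(\nu)}\le x^{(\nu)}\le\xi^{(K\nu)}\le\alpha .$$

*The matrix $F'(\alpha)$ may be singular. If it is not, the order is at least $2m$.*

**Proof.** First, $\mathcal N$ is monotone on $S$. Indeed, if $u\le x$ in $S$, then $\mathcal N(x)\ge x$ and

$$\mathcal N(x)=P(x)+P'(x)(\mathcal N(x)-x)\ge P(u)+P'(u)(\mathcal N(x)-u).$$

Since $(I-P'(u))^{-1}\ge0$, this gives $\mathcal N(x)\ge\mathcal N(u)$.

Consider stage $k$ of a step from $x\in S$. Suppose that $d_1,\dots,d_{k-1}\ge0$, and that $u=x+z_{k-1}$ satisfies $u\in S$ and $u\le\xi^{(l)}$. The points $y_i$ are nonnegative, so the maps $-T_r$ with $r\ge2$ have nonnegative coefficients.

Put $\rho=-L_k(0)$ and $W=I-B_k$. Lemmas 4 and 5 give $\rho\ge0$ and $W\ge0$. By (10),

$$L_k(v)-F(u+v)=P(u+v)-u-\rho-Wv$$

is nonnegative and nondecreasing in $v\ge0$. Its value and its derivative at $v=0$ give

$$0\le\rho\le P(u)-u,\qquad0\le W\le P'(u). \tag{18}$$

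Thus $W$ has spectral radius less than one, and $d_k=\sum_{i\ge0}W^i\rho$ satisfies

$$u\le u+d_k\le\mathcal N(u)\le\xi^{(l+1)} .$$

Furthermore,

$$u+d_k=u+\rho+Wd_k\le P(u)+P'(u)d_k\le P(u+d_k).$$

As $0\le P'(u+d_k)\le P'(\xi^{(l+1)})$, we obtain $u+d_k\in S$.

By induction all stages are defined, the iterates increase, and $x^{(\nu)}\le\xi^{(K\nu)}$. The first stage is a Newton step, so $x^{(\nu+1)}\ge\mathcal N(x^{(\nu)})$. Monotonicity of $\mathcal N$ then gives $x^{(\nu)}\ge\xi^{(\nu)}$. The last assertion is Theorem 6. □

**Remark.** Condition (3) is also sufficient for the monotone convergence of (2) on these systems. A step of (2) consists of a Newton increment $d_1$, followed by the solution of $(I-W)d_2=\rho$. With $P_r=P^{(r)}(x)/r!$, we have

$$\rho=\sum_{r\ge2}\frac r2\beta^{r-2}P_rd_1^{\,r},\qquad W=P'(x)+\lambda\sum_{r\ge2}r\beta^{r-2}P_r(d_1^{\,r-1},\cdot).$$

Under (3), the numbers $r\beta^{r-2}/2$ and $\lambda\beta^{r-2}$ lie in $[0,1]$. So (18) holds with $u=x+d_1$, and the proof above applies.

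### 2.1. Particular cases of the family (5)

Write $D_i=F'(y_i)$. For $m=1$ both methods are Newton's method.

For $m=2$ we have $y_1=x-\frac23h$. Method I is Jarratt's method,

$$\varphi(x)=x-\tfrac12(3D_1-D_0)^{-1}(3D_1+D_0)h .$$

Method II is the inverse-free Jarratt method (see [1,12]),

$$\varphi(x)=x-h+\tfrac34E\big(I-\tfrac32E\big)h,\qquad E=D_0^{-1}(D_1-D_0).$$

For $m=3$ we have $c_{1,2}=(6\mp\sqrt6)/10$, $w_0=\frac19$ and $w_{1,2}=(16\pm\sqrt6)/36$. Method I is the sixth order iteration $\varphi(x)=x+d_1+d_2+d_3$, where

$$
\begin{aligned}
&D_0d_1=-F(x),\qquad y_1=x+c_1d_1,\\
&\Big(D_0+\frac{D_1-D_0}{2(1-c_1)}\Big)d_2=-\frac{D_1-D_0}{2c_1}\,d_1,\qquad y_2=x+c_2d_1+\frac{c_2(c_2-c_1)}{1-c_1}\,d_2,\\
&\Big(\frac{D_0+D_1+D_2}{3}+\frac{\sqrt6}{2}(D_2-D_1)\Big)d_3=-F(x)-\sum_{i=0}^2w_iD_i\Big(d_1+\frac{2c_i-c_1}{1-c_1}\,d_2\Big).
\end{aligned}\tag{19}
$$

## 3. Numerical examples

The values below come from closed formulas and can be checked by hand.

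**Example 1.** Take the first test system of [1],

$$x_1^2-4x_1+x_2^2=0,\qquad 2x_1+x_2^2-2=0,$$

with $x^{(0)}=(0,1)$ and the maximum norm. Then $\|HF(x^{(0)})\|=\frac13$ and $\|HF''\|=\frac43$. Theorem 7 applies with $f(t)=\frac13-t+\frac23t^2$ and $s=\frac34$. For both methods and every $m$,

$$\|x^{(\nu)}-\alpha\|_\infty\le\tfrac34\big(\tfrac89\big)^{(2m)^\nu}.$$

**Example 2.** The equation $x=(1+x^2)/2$, with $x^{(0)}=0$, has the double root $1$ and represents the limiting case $\theta=1$. Each step multiplies the error by a constant, and the residual by its square. Table 1 compares these factors with the bound $1/(2m)$ from (14).

Table 1. Reduction factors per step for Example 2

| Method | Error factor | Residual factor | Bound $1/(2m)$ |
|---|---|---|---|
| $m=1$ | 0.5000 | 0.2500 | 0.5000 |
| I, $m=2$ | 0.2500 | 0.0625 | 0.2500 |
| II, $m=2$ | 0.3125 | 0.0977 | 0.2500 |
| I, $m=3$ | 0.1775 | 0.0315 | 0.1667 |
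| II, $m=3$ | 0.2333 | 0.0544 | 0.1667 |

**Example 3.** Order $2m$ alone does not imply monotonicity. Let $P(x)=(1,x_1^2,x_2^4)$, so that $\alpha=(1,1,1)$. Method (19) gives

$$\varphi(0)=\big(1,\,1,\,Q_3(N_2^4)\big)=\big(1,\,1,\,2N_2(c_2)^2\big)\approx(1,\,1,\,0.824).$$

Now interchange $c_1$ and $c_2$, together with their weights. The proof of Theorem 6 does not use their ordering, so the new method still has order six. However, it gives $\varphi(0)\approx(1,1,2.517)$ and overshoots the solution.

## 4. Conclusion

Newton's and Jarratt's methods are the first two members of a family that reaches order $2m$ with one function value and $m$ Jacobians, and whose expansions (8)–(10) have only nonnegative coefficients. As a result, every member satisfies a majorant theorem under the derivative bounds (12). It also satisfies Smale's criterion with the sharp constant for analytic maps, and it converges monotonically for polynomial systems with nonnegative coefficients and a positive least solution. The same holds for a variant with one factorization per step.

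Two questions are left open. For $m\ge2$ our results do not cover maps whose derivative is merely Lipschitz continuous. We have also not analysed rounding errors, which may matter for large $m$ because the weights of the intermediate rules $Q_k$ are not bounded uniformly in $m$.
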